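\documentclass[journal,10pt,twocolumn,final]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Sharp Bound to the Joint CDF of the Ordered Eigenvalues for Independent Channel Vectors with Unbounded PDFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an $M\times N$ Rayleigh channel, an error event whose strongest active eigenmode is the $p^{th}$ has diversity order $(N-p+1)(M-p+1)$. This figure can be derived by replacing the Gaussian factors of the pdf with a constant. In this letter, we ask how much of it survives when the pdf is unbounded. Let $X=\max(N,M)$ and $Y=\min(N,M)$. We assume that the $Y$ channel vectors seen by the antennas of the smaller array are independent, while the entries of each vector may be dependent. We bound the joint cdf of the ordered eigenvalues in terms of the integrability of the pdfs, and the bound is sharp up to a factor that depends only on $X$ and $Y$. For rapidly decaying pdfs in $L^q$, $1<q<\infty$, the Rayleigh figure is guaranteed if and only if $q(p-1)\geq X$. For independent Nakagami entries with uniform phases and parameters $1\geq m_1\geq\cdots\geq m_Y>0$, one per antenna of the smaller array, the diversity order is exactly $\sum_{k=p}^{Y}\min(X-p+1,\,m_kX)$. The diversity-multiplexing tradeoff of this channel is the lower convex envelope of these values.
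\end{abstract}

\section{Introduction}

A Multiple-Input Multiple-Output (MIMO) system that beamforms along the singular vectors of its channel sees parallel subchannels whose gains are ordered eigenvalues. With $N$ transmit antennas, $M$ receive antennas and Rayleigh fading, the $p^{th}$ subchannel has diversity order $(N-p+1)(M-p+1)$ \cite{Sengul}, \cite{Ordonez07}. Park and Ayanoglu \cite{Park} obtained the same figure for the Pairwise Error Probability (PEP) of coded systems, where $p$ is the first index that carries a nonzero weight. Their method bounds exponential factors of the Wishart pdf by one and counts the degree of the remaining polynomial. Apart from decay at infinity, it needs from the channel pdf only that it be bounded.

This step is unavailable for Nakagami-$m$ fading with $m<1$, and for other models more severe than Rayleigh, since the pdf of a complex gain is then infinite at the origin. It is natural to ask how much integrability each eigenvalue needs in order to keep its diversity order. H\"older's inequality gives at least $m(N-p+1)(M-p+1)$, which suggests that every subchannel suffers in proportion. We show that this is not what happens.

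Extensions of the Rayleigh analysis cover correlated and Rician channels \cite{Ordonez09} and products of Gaussian matrices \cite{Yang}, \cite{Tian}. Zhao {\em et al.} \cite{Zhao} studied pdfs that behave like a power at the origin, and obtained a diversity-multiplexing curve that differs from the Rayleigh curve of \cite{Zheng} only at multiplexing gains below one. We will see that this description does not extend in general to unbounded pdfs. Estimates for intermediate singular values such as \cite{Nguyen} address the dependence on the dimension, and either assume a bounded pdf or contain an additive term that does not vanish with the threshold. Closest in form to our bound are the multilinear inequalities of Drury \cite{Drury} and Gressman \cite{Gressman}. They allow unbounded functions of real vectors, but they control the determinant rather than the individual eigenvalues.

In this letter, we bound the joint cdf of all the ordered eigenvalues when the channel vectors of the smaller array are independent, and we prove a matching lower bound. For i.i.d.\ Nakagami entries with uniform phases and $0<m\leq1$, the resulting diversity order is
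\begin{align}
(Y-p+1)\min(X-p+1,\;mX), \label{eq:iid}
\end{align}
where $X=\max(N,M)$ and $Y=\min(N,M)$. Thus the subchannels with $p-1\geq(1-m)X$ lose no diversity at all. The proof uses a complex, non-sharp form of the inequality of Busemann and Straus \cite{Busemann} and Grinberg \cite{Grinberg} on sections of a set by subspaces. Dann, Paouris and Pivovarov \cite{Dann} applied inequalities of that type to the marginals of a single random vector. We include a proof of the form that we need.

\section{Problem Statement}

Transposing if necessary, we write the channel as $\mathbf{H}=[\mathbf{h}_1\cdots\mathbf{h}_Y]\in\mathbb{C}^{X\times Y}$. The columns are assumed to be independent, and $\mathbf{h}_k$ has a pdf $f_k$ on $\mathbb{C}^X$. Let $\mu_1\geq\cdots\geq\mu_Y$ be the eigenvalues of $\mathbf{H}^\dag\mathbf{H}$. As in \cite{Park}, \cite{Akay}, the quantity of interest is the PEP bound
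\begin{align}
\Phi(\gamma)=E\left[\exp\left(-\gamma\sum_{j=1}^{Y}\alpha_j\mu_j\right)\right], \label{eq:PEP}
\end{align}
where $\gamma$ is the signal-to-noise ratio and the fixed weights $\alpha_j\geq0$ are not all zero. Its diversity order is the limit of $-\log\Phi(\gamma)/\log\gamma$ as $\gamma\to\infty$, or the lower limit if no limit exists.

We describe the severity of the fading by numbers $1\geq m_1\geq\cdots\geq m_Y>0$ and two conditions, each imposed on every column.
\begin{itemize}
\item[(U)] For every $s\geq0$ and every finite $q\geq1$ with $q(1-m_k)<1$,
\begin{align}
\int f_k(\mathbf{h})^q\,(1+\|\mathbf{h}\|)^s\,d\mathbf{h}<\infty. \label{eq:Lq}
\end{align}
\item[(L)] For some $c>0$, $f_k(\mathbf{h})\geq c\,\|\mathbf{h}\|^{-2(1-m_k)X}$ almost everywhere in a neighborhood of the origin.
\end{itemize}
Condition (U) gives upper bounds to probabilities, and it places no restriction on where the singularities lie. Condition (L) gives lower bounds. Both hold when the entries of column $k$ are independent with pdf proportional to
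\begin{align}
|h|^{2m_k-2}e^{-m_k|h|^2}, \label{eq:Nakagami}
\end{align}
which is Nakagami fading with uniform phase. Both also hold for independent Weibull entries with uniform phase and shape parameter $2m_k$. Rayleigh fading is the case $m_k=1$.

Our results are expressed by the numbers
\begin{align}
d_p=\sum_{k=p}^{Y}\min(X-p+1,\;m_kX),\quad 1\leq p\leq Y, \label{eq:dp}
\end{align}
with $d_{Y+1}=0$. For $x_1\geq\cdots\geq x_Y>0$, we set $y_1=x_1$ and $y_p=x_p/x_{p-1}$ for $p\geq2$, and define
\begin{align}
\Pi(\mathbf{x})=\prod_{j=1}^{Y}x_j^{d_j-d_{j+1}}=\prod_{p=1}^{Y}y_p^{d_p}. \label{eq:Pi}
\end{align}
The Lebesgue measure of a set $\mathcal{A}$ is denoted by $|\mathcal{A}|$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\mathbf{x}$ or $\gamma$.

\section{An Upper Bound to the Joint CDF}

An unbounded pdf cannot be replaced by a constant, but it is a superposition of the indicator functions of its level sets. We therefore begin with a bound in which each column is confined to an arbitrary set.

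\begin{theorem} \label{thm:sets}
Let $1\geq m_1\geq\cdots\geq m_Y\geq0$ and $x_1\geq\cdots\geq x_Y>0$. For sets $\mathcal{A}_k\subset\mathbb{C}^X$ of finite positive measure, let $\mathcal{S}$ be the set of matrices with $\mathbf{h}_k\in\mathcal{A}_k$ for all $k$ and $\mu_j\leq x_j$ for all $j$. Then
\begin{align}
|\mathcal{S}|\leq C\,\Pi(\mathbf{x})\prod_{k=1}^{Y}|\mathcal{A}_k|^{1-m_k}. \label{eq:sets}
\end{align}
Conversely, let $l_k$ be the largest $l\in\{1,\ldots,k\}$ with $m_kX\leq X-l+1$. For the balls $\mathcal{A}_k=\{\|\mathbf{h}\|^2\leq x_{l_k}\}$, the reverse of (\ref{eq:sets}) holds with $c$ in place of $C$. Both constants depend only on $X$ and $Y$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:A}.
\end{IEEEproof}

For a non-negative integrable function $f$, define the Lorentz functional
\begin{align}
[f]_m=\int_0^\infty|\{f>t\}|^{1-m}\,dt, \label{eq:Lorentz}
\end{align}
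with the convention $0^0=0$. Writing $f_k=\int_0^\infty 1_{\{f_k>t\}}\,dt$ and applying (\ref{eq:sets}) to the level sets, we get
\begin{align}
\int_{\{\mu_j\leq x_j\ \forall j\}}\prod_{k=1}^{Y}f_k(\mathbf{h}_k)\,d\mathbf{H}\leq C\,\Pi(\mathbf{x})\prod_{k=1}^{Y}[f_k]_{m_k}. \label{eq:cdf}
\end{align}
When the $f_k$ are pdfs, the left side is the joint cdf of the eigenvalues. Uniform pdfs on the balls of Theorem \ref{thm:sets} attain (\ref{eq:cdf}) up to the constant. If every $m_k=1$, then $[f_k]_1$ is the essential supremum of $f_k$ and $d_p=(N-p+1)(M-p+1)$, which is the situation of \cite{Park}.

For a fixed channel, the bound takes the following form.

\begin{theorem} \label{thm:joint}
Let the columns be independent, and let $1\geq x_1\geq\cdots\geq x_Y>0$. Under (U), for every $\delta>0$,
\begin{align}
\Pr\left(\min(\mu_j,1)\leq x_j\ \forall j\right)\leq C_\delta\,x_Y^{-\delta}\,\Pi(\mathbf{x}). \label{eq:upper}
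\end{align}
If in addition $p-1>(1-m_Y)X$, then for all $x>0$,
\begin{align}
\Pr(\mu_p\leq x)\leq C\,x^{(N-p+1)(M-p+1)}. \label{eq:noloss}
\end{align}
Under (L),
\begin{align}
\Pr(\mu_j\leq x_j\ \forall j)\geq c\,\Pi(\mathbf{x}). \label{eq:lower}
\end{align}
The constants may depend on the pdfs.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:B}.
\end{IEEEproof}

Any subset of the eigenvalues is covered: an omitted index is given the threshold of the preceding index, or $1$ if there is none. In particular, under (U) and (L), the cdf $F_p(x)=\Pr(\mu_p\leq x)$ satisfies
\begin{align}
c\,x^{d_p}\leq F_p(x)\leq C_\delta\,x^{d_p-\delta},\quad 0<x\leq1. \label{eq:single}
\end{align}

In the Nakagami model (\ref{eq:Nakagami}), this also bounds the marginal pdf. For $t\geq1$, the substitution $\mathbf{H}\to\sqrt{t}\,\mathbf{H}$ shows that $F_p(tx)\leq t^{d_1}F_p(x)$. Hence $F_p$ is locally Lipschitz on $(0,\infty)$, and $F_p'(x)\leq d_1F_p(x)/x\leq C_\delta\,x^{d_p-1-\delta}$ for almost every $x\leq1$. Thus $d_p-1$ takes the place of the smallest degree in \cite{Park}.

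\section{Calculation of the Expectation}

We now apply Theorem \ref{thm:joint} to (\ref{eq:PEP}).

\begin{theorem} \label{thm:PEP}
Let the columns be independent, and let $p$ be the smallest index with $\alpha_p>0$. The diversity order of $\Phi$ is at least $d_p$ under (U), and it is exactly $d_p$ under (U) and (L). If (U) holds and $p-1>(1-m_Y)X$, then
\begin{align}
\Phi(\gamma)\leq C\,(\gamma\alpha_p)^{-(N-p+1)(M-p+1)}. \label{eq:PEPbound}
\end{align}
\end{theorem}
\begin{IEEEproof}
With $\bar\alpha=\sum_j\alpha_j$, the ordering gives $\alpha_p\mu_p\leq\sum_j\alpha_j\mu_j\leq\bar\alpha\mu_p$. Therefore,
\begin{align*}
e^{-1}F_p\left(\frac{1}{\gamma\bar\alpha}\right)\leq\Phi(\gamma)\leq\int_0^\infty e^{-u}F_p\left(\frac{u}{\gamma\alpha_p}\right)du.
\end{align*}
The upper bound in (\ref{eq:single}) needs only (U), and it extends to all $x>0$ when $\delta<d_p$. Substituting (\ref{eq:single}) and (\ref{eq:noloss}) proves the claims.
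\end{IEEEproof}

The two terms of the minimum in (\ref{eq:dp}) have a simple meaning. For $\mu_p$ to be small, all but $p-1$ columns must lie near the span of the others. Column $k$ can do this by aligning with the span, at cost $X-p+1$, or by fading as a whole, at cost $m_kX$. Theorem \ref{thm:PEP} shows that no other combination of fades and cancellations has a smaller exponent. It also answers the question posed in the Introduction.

\begin{corollary}
Fix $1<q<\infty$, and let $p$ be the smallest index with $\alpha_p>0$. The diversity order is at least $(N-p+1)(M-p+1)$ for all channels with independent columns that satisfy (\ref{eq:Lq}) for this $q$ and every $s$, if and only if $q(p-1)\geq X$.
\end{corollary}
\begin{IEEEproof}
By H\"older's inequality, such a channel satisfies (U) with $m_k=1-1/q$. If $q(p-1)\geq X$, then $m_kX\geq X-p+1$, and Theorem \ref{thm:PEP} applies. Otherwise, choose $m$ with $1-1/q<m<1-(p-1)/X$. The model (\ref{eq:Nakagami}) with $m_k=m$ satisfies (\ref{eq:Lq}), and its diversity order is only $(Y-p+1)mX$.
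\end{IEEEproof}

Since Theorem \ref{thm:joint} controls all the eigenvalues at once, it also determines the outage probability.

\begin{theorem} \label{thm:DMT}
Let the columns be independent and satisfy (U) and (L). For $0<r\leq Y$,
\begin{align*}
\lim_{\gamma\to\infty}\frac{-\log\Pr\left(\det(\mathbf{I}+\gamma\mathbf{H}^\dag\mathbf{H})\leq\gamma^r\right)}{\log\gamma}=D(r),
\end{align*}
where $D$ is the lower convex envelope of the points $(k,d_{k+1})$, $k=0,\ldots,Y$. If every $m_k=m$, let $k^*$ minimize $k+(1-m)XY/k$ over $k=1,\ldots,Y$. Then $D$ is linear on $[0,k^*]$ with $D(0)=mXY$, and on $[k^*,Y]$ it is the piecewise linear curve through the points $(k,(N-k)(M-k))$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:C}.
\end{IEEEproof}

The outage exponent bounds the diversity of every code \cite{Zheng}, and approximately universal codes of block length $N$ attain it for every fading distribution \cite{Tavildar}, \cite{Elia}. Thus $D$ is the optimal diversity-multiplexing tradeoff. For a common $m$ with $(1-m)XY>2$ and $Y\geq2$, we have $k^*\geq2$, so the departure from the Rayleigh curve reaches beyond $r=1$.

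\section{Examples}

Table \ref{tab} lists values of (\ref{eq:dp}). In the $4\times4$ channel with $m=3/4$, only the strongest subchannel loses diversity. With $m=1/2$, the orders are $8,6,4,1$, whereas H\"older's inequality guarantees $8,4.5,2,0.5$. In the $8\times4$ channel with $m=1/2$, every subchannel is affected.

\begin{table}[t]
\caption{Diversity orders under Nakagami fading, computed from (\ref{eq:dp})}
\label{tab}
\centering
\begin{tabular}{c|c|cccc}
\hline
$X\times Y$ & $(m_1,\ldots,m_4)$ & $d_1$ & $d_2$ & $d_3$ & $d_4$\\
\hline
$4\times4$ & all $1$ & 16 & 9 & 4 & 1\\
$4\times4$ & all $3/4$ & 12 & 9 & 4 & 1\\
$4\times4$ & $(1,1,1/2,1/2)$ & 12 & 7 & 4 & 1\\
$4\times4$ & all $1/2$ & 8 & 6 & 4 & 1\\
$8\times4$ & all $1$ & 32 & 21 & 12 & 5\\
$8\times4$ & all $1/2$ & 16 & 12 & 8 & 4\\
\hline
\end{tabular}
\end{table}

Unlike in Rayleigh fading, the sequence $d_p$ need not be convex. For $N=M=4$ and $m=1/2$, we have $k^*=3$ and $D(2)=10/3$, while $d_3=4$. The diversity of a subchannel therefore cannot, in general, be read from the tradeoff curve.

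The loss $\delta$ in (\ref{eq:single}) cannot always be removed. Take $N=M=2$ and i.i.d.\ Nakagami entries with $m\leq1/2$, so that $d_2=2m$. If $1\leq|h_{11}|\leq2$, $|h_{22}|^2\leq x/16$ and $|h_{12}h_{21}|^2\leq x/4$, then $\mu_2\leq|\det\mathbf{H}|^2\leq x$. For small $x$, this event has probability at least $c\,x^{2m}\log(1/x)$.

Finally, independence cannot be replaced by integrability of the joint pdf. Let $d=(N-p+1)(M-p+1)$, and let $\mathbf{H}$ have a pdf proportional to $\mu_p^{-(1-m)d}e^{-\sum_j\mu_j}$. By (\ref{eq:single}) for Gaussian entries, this pdf is in $L^q$ whenever $q(1-m)<1$, yet $F_p(x)\geq c\,x^{md}$ for $x\leq1$.

\section{Conclusion}

We bounded the joint cdf of the ordered eigenvalues without assuming a bounded pdf, for channels in which the vectors seen by the antennas of the smaller array are independent. For such channels with rapidly decaying pdfs, integrability of order $X/(p-1)$ is exactly what guarantees the Rayleigh diversity order of the $p^{th}$ subchannel, $p\geq2$. Under (U) and (L), which include Nakagami and Weibull fading more severe than Rayleigh, the bound gives the diversity order of (\ref{eq:PEP}) for all weights, as well as the diversity-multiplexing tradeoff. We have not determined the exact diversity order when the severity varies arbitrarily from link to link.

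\appendices

\section{Proof of Theorem \ref{thm:sets}} \label{app:A}

In this appendix, all constants depend only on $X$ and $Y$. The idea is to replace the indicator function of $\{\mu_j\leq x_j\ \forall j\}$ by an average of functions that factor over the columns. Each of these functions asks all the columns to lie in one sheared box.

\subsubsection{Intersections of a set with sheared boxes}

\begin{lemma} \label{lem:section}
Let $0<n<X$ be an integer and let $\mathcal{A}\subset\mathbb{C}^X$ be measurable. For $\mathbf{Z}\in\mathbb{C}^{(X-n)\times n}$, let
$v_{\mathcal{A}}(\mathbf{Z})=|\{\mathbf{u}\in\mathbb{C}^n:(\mathbf{u},\mathbf{Zu})\in\mathcal{A}\}|$. Then
\begin{align}
\int v_{\mathcal{A}}(\mathbf{Z})^X\,d\mathbf{Z}\leq\binom{X}{n}\pi^{n(X-n)}|\mathcal{A}|^n. \label{eq:section}
\end{align}
\end{lemma}
\begin{IEEEproof}
The left side is the measure of the set of $(\mathbf{Z},\mathbf{u}_1,\ldots,\mathbf{u}_X)$ with $(\mathbf{u}_k,\mathbf{Zu}_k)\in\mathcal{A}$ for all $k$. By symmetry, at the price of a factor $\binom{X}{n}$, we may assume that $\mathbf{G}=[\mathbf{u}_1\cdots\mathbf{u}_n]$ has the largest absolute determinant among all choices of $n$ of the vectors. This determinant is nonzero almost everywhere.

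By Cramer's rule, the entries of $\mathbf{G}^{-1}\mathbf{u}_k$ then have modulus at most $1$. Hence, for fixed $\mathbf{G}$, each $\mathbf{u}_k$ with $k>n$ lies in a set of measure $\pi^n|\det\mathbf{G}|^2$. We drop the other constraints on these vectors and integrate them out, which gives the factor $\pi^{n(X-n)}|\det\mathbf{G}|^{2(X-n)}$. The power of the determinant is the Jacobian of $\mathbf{Z}\to\mathbf{ZG}$. After this substitution, the remaining variables are $n$ points of $\mathcal{A}$, and they contribute $|\mathcal{A}|^n$.
\end{IEEEproof}

Let $\Lambda$ be the set of $X\times X$ lower triangular matrices with unit diagonal whose entries are bounded by a constant $C_0=C_0(X)$, to be chosen below. We give $\Lambda$ the Lebesgue measure of the entries below the diagonal.

\begin{lemma} \label{lem:box}
Let $\mathcal{B}=\{\mathbf{w}\in\mathbb{C}^X:|w_i|^2\leq b_i\ \forall i\}$. For every integer $0\leq n\leq X$ and every $\mathcal{A}$ of finite positive measure,
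\begin{align}
\left(\int_\Lambda|\mathcal{A}\cap\mathbf{L}\mathcal{B}|^X\,d\mathbf{L}\right)^{1/X}\leq C\,|\mathcal{A}|^{n/X}\prod_{i>n}b_i. \label{eq:box}
\end{align}
\end{lemma}
\begin{IEEEproof}
Since $\det\mathbf{L}=1$, the intersection has measure at most $\min(|\mathcal{B}|,|\mathcal{A}|)$. This settles $n=0$ and $n=X$. Otherwise, write
\begin{align*}
\mathbf{L}=\begin{bmatrix}\mathbf{L}_1&\mathbf{0}\\ \mathbf{ZL}_1&\mathbf{L}_2\end{bmatrix},\qquad \mathcal{B}=\mathcal{B}_1\times\mathcal{B}_2,
\end{align*}
where the first block has size $n$. Then $d\mathbf{L}=d\mathbf{L}_1\,d\mathbf{L}_2\,d\mathbf{Z}$, and $\mathbf{L}$ maps $(\mathbf{w}_1,\mathbf{w}_2)$ to $(\mathbf{u},\mathbf{Zu}+\mathbf{L}_2\mathbf{w}_2)$ with $\mathbf{u}=\mathbf{L}_1\mathbf{w}_1$. Letting $\mathbf{w}_1$ range over all of $\mathbb{C}^n$, we get
\begin{align*}
|\mathcal{A}\cap\mathbf{L}\mathcal{B}|\leq\int_{\mathcal{B}_2}v_{\mathcal{A}-(\mathbf{0},\mathbf{L}_2\mathbf{w}_2)}(\mathbf{Z})\,d\mathbf{w}_2.
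\end{align*}
The translate of $\mathcal{A}$ has measure $|\mathcal{A}|$ and does not depend on $\mathbf{Z}$. By Minkowski's integral inequality and Lemma \ref{lem:section}, the $L^X(d\mathbf{Z})$ norm of the right side is at most $C|\mathcal{B}_2||\mathcal{A}|^{n/X}$. Since $\mathbf{L}_1$ and $\mathbf{L}_2$ range over bounded sets, (\ref{eq:box}) follows.
\end{IEEEproof}

\subsubsection{The upper bound for integer $m_kX$}

Let $n_k=(1-m_k)X$ and $n_0=0$, so that $0\leq n_1\leq\cdots\leq n_Y\leq X$ are integers. For $1\leq p\leq Y$ and $1\leq i\leq X$, define
\begin{align*}
\phi_p=\max(p-1,n_{p-1}),\qquad\tau(i)=\max\{p:\phi_p<i\}.
\end{align*}
The sequence $\phi_p$ is nondecreasing and $\phi_1=0$. Hence $1\leq\tau(i)\leq\min(i,Y)$, and
\begin{align}
\tau(i)\geq p\quad\Longleftrightarrow\quad i>\phi_p. \label{eq:tau}
\end{align}
We use the box $\mathcal{B}$ with $b_i=C_1x_{\tau(i)}$, where $C_1$ is a sufficiently large constant.

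Fix $\mathbf{H}\in\mathcal{S}$ with singular value decomposition $\mathbf{U\Sigma V}^\dag$, where $\mathbf{U}$ is $X\times X$. Gaussian elimination with partial pivoting gives $\mathbf{PU}=\mathbf{L}_0\mathbf{T}$. Here $\mathbf{P}$ is a permutation matrix, $\mathbf{L}_0$ is unit lower triangular with entries of modulus at most $1$, and $\mathbf{T}$ is upper triangular. The entries of $\mathbf{T}=\mathbf{L}_0^{-1}\mathbf{PU}$ are bounded by a constant. Thus $\mathbf{PH}=\mathbf{L}_0\mathbf{R}$ with $\mathbf{R}=\mathbf{T\Sigma V}^\dag$. Row $j$ of $\mathbf{R}$ has squared norm at most $Cx_j$ for $j\leq Y$, and it is zero for $j>Y$.

Consider the unit lower triangular matrices $\mathbf{K}$ with
\begin{align}
|K_{ij}|^2\leq\begin{cases}x_{\tau(i)}/x_j,&j<\tau(i),\\ 1,&\tau(i)\leq j<i.\end{cases} \label{eq:K}
\end{align}
Row $i$ of $\mathbf{KR}$ is the sum over $j\leq i$ of $K_{ij}$ times row $j$ of $\mathbf{R}$. Each term has squared norm at most $Cx_{\tau(i)}$, by (\ref{eq:K}) if $j<\tau(i)$ and by the ordering of the $x_j$ otherwise. Therefore, with $\mathbf{L}=\mathbf{L}_0\mathbf{K}^{-1}$, every column of $\mathbf{PH}$ lies in $\mathbf{L}\mathcal{B}$. The entries of $\mathbf{L}_0$ and $\mathbf{K}$ have modulus at most $1$, so $\mathbf{L}\in\Lambda$ for a suitable $C_0$.

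The map $\mathbf{K}\to\mathbf{L}$ preserves measure, because $L_{ij}$ equals $-K_{ij}$ plus a function of the entries of $\mathbf{K}$ closer to the diagonal. The matrices $\mathbf{L}$ obtained in this way thus form a set of measure $c\kappa$, where
\begin{align}
\kappa=\prod_{i=1}^{X}\prod_{j<\tau(i)}\frac{x_{\tau(i)}}{x_j}=\prod_{p=1}^{Y}y_p^{(p-1)(X-\phi_p)}. \label{eq:kappa}
\end{align}
The exponent of $y_p$ counts the pairs $(i,j)$ with $j<p\leq\tau(i)$, by (\ref{eq:tau}).

We now integrate over $\mathbf{H}\in\mathcal{S}$, sum over the $X!$ permutations, and exchange the order of integration:
\begin{align}
\kappa\,|\mathcal{S}|&\leq C\sum_{\mathbf{P}}\int_\Lambda\prod_{k=1}^{Y}|\mathbf{P}\mathcal{A}_k\cap\mathbf{L}\mathcal{B}|\,d\mathbf{L}\nonumber\\
&\leq C\prod_{k=1}^{Y}\Big(|\mathcal{A}_k|^{n_k/X}\prod_{i>n_k}x_{\tau(i)}\Big). \label{eq:count}
\end{align}
The second line uses H\"older's inequality with exponent $X$ on each factor, which is allowed because $Y\leq X$ and $\Lambda$ has finite measure. Lemma \ref{lem:box} is then applied to factor $k$ with $n=n_k$.

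By (\ref{eq:tau}), the exponent of $y_p$ in $\prod_{i>n_k}x_{\tau(i)}$ is $X-\max(\phi_p,n_k)$. For each of the $p-1$ indices $k<p$, we have $n_k\leq\phi_p$, so these columns together cancel the power of $y_p$ in (\ref{eq:kappa}). For $k\geq p$, we have $n_k\geq n_{p-1}$, so the exponent is
\begin{align*}
X-\max(p-1,n_k)=\min(X-p+1,\;m_kX).
\end{align*}
After division by $\kappa$, the exponent of $y_p$ in (\ref{eq:count}) is therefore $d_p$. This proves (\ref{eq:sets}).

\subsubsection{The upper bound for general $m_k$}

Let $\nu_k=(1-m_k)X$. For each $u\in[0,1)$, the integers $n_k=\lfloor\nu_k+u\rfloor$ are nondecreasing in $k$ and lie in $[0,X]$, so the bound just proved applies to them. The average of $n_k$ over $u$ is $\nu_k$. Likewise, the average of
\begin{align*}
\max(p-1,n_k)=\lfloor\max(p-1,\nu_k)+u\rfloor
\end{align*}
is $\max(p-1,\nu_k)$. The geometric mean over $u$ of these bounds is (\ref{eq:sets}).

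\subsubsection{The converse}

We choose linearly independent columns one at a time. Let $\mathbf{e}_1,\ldots,\mathbf{e}_{k-1}$ be the Gram--Schmidt basis of the first $k-1$ columns, and let $\mathbf{h}_k^\perp$ be the component of $\mathbf{h}_k$ orthogonal to them. We require
\begin{align*}
|\mathbf{e}_j^\dag\mathbf{h}_k|^2\leq\frac{x_{\max(j,l_k)}}{Y^2}\quad(j<k),\qquad\|\mathbf{h}_k^\perp\|^2\leq\frac{x_k}{Y^2}.
\end{align*}
Then $\|\mathbf{h}_k\|^2\leq x_{l_k}$. In the QR decomposition of $\mathbf{H}$, rows $j,\ldots,Y$ of the triangular factor have total squared norm at most $x_j$. Setting them to zero leaves a matrix of rank less than $j$, so $\mu_j\leq x_j$. Hence $\mathbf{H}\in\mathcal{S}$.

Whatever the earlier columns are, the admissible $\mathbf{h}_k$ form a set of measure
\begin{align*}
c\,x_k^{X-k+1}\prod_{j<k}x_{\max(j,l_k)}=c\prod_{p\leq l_k}y_p^{X}\prod_{l_k<p\leq k}y_p^{X-p+1}.
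\end{align*}
Since $|\mathcal{A}_k|$ is a constant times $\prod_{p\leq l_k}y_p^X$, the definition of $l_k$ shows that this measure is at least
\begin{align*}
c\,|\mathcal{A}_k|^{1-m_k}\prod_{p\leq k}y_p^{\min(X-p+1,\,m_kX)}.
\end{align*}
Multiplying over $k$ completes the proof.

\section{Proof of Theorem \ref{thm:joint}} \label{app:B}

\subsubsection{Under (U)}

For a small $\eta>0$, let $m_k'=(1-\eta)m_k$, and let $d_p'$ and $\Pi'$ be given by (\ref{eq:dp}) and (\ref{eq:Pi}) with these parameters. Choose $q_k$ with $q_k(1-m_k)<1<q_k(1-m_k')$.

Suppose that $g\geq0$ vanishes outside the ball of radius $2^l$, $l\geq0$. Then $|\{g>t\}|$ is at most $C4^{lX}$, and it is also at most $(\|g\|_{q_k}/t)^{q_k}$. Using the first bound in (\ref{eq:Lorentz}) for $t\leq\|g\|_{q_k}$ and the second for larger $t$, we get
\begin{align}
[g]_{m_k'}\leq C\,4^{lX}\|g\|_{q_k}. \label{eq:embed}
\end{align}

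We split the event in (\ref{eq:upper}) according to the smallest integer $l\geq0$ with $\max_k\|\mathbf{h}_k\|\leq2^l$. On the $l^{th}$ part, $\mu_1\leq Y4^l$, and hence $\mu_j\leq Y4^lx_j$ for all $j$. If $l\geq1$, some column also has norm greater than $2^{l-1}$, and we take a union bound over its index. We apply (\ref{eq:cdf}), with the parameters $m_k'$, to the correspondingly restricted pdfs.

The enlarged thresholds and (\ref{eq:embed}) cost a factor of at most $C4^{2lXY}$. By (U), the $L^{q_k}$ norm of $f_k$ on $\{\|\mathbf{h}\|>2^{l-1}\}$ decays faster than every power of $2^{-l}$. The sum over $l$ therefore converges, and
\begin{align}
\Pr\left(\min(\mu_j,1)\leq x_j\ \forall j\right)\leq C_\eta\,\Pi'(\mathbf{x}). \label{eq:prime}
\end{align}
For small $\eta$, the exponents of $x_j$ in $\Pi$ and $\Pi'$ differ by at most $\delta/Y$. Since $x_Y\leq x_j\leq1$, this gives (\ref{eq:upper}).

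If $p-1>(1-m_Y)X$, then $m_k'X\geq X-p+1$ for all $k$ when $\eta$ is small, so $d_p'=(N-p+1)(M-p+1)$. Taking $x_j=1$ for $j<p$ and $x_j=x$ for $j\geq p$ in (\ref{eq:prime}) gives (\ref{eq:noloss}) for $x\leq1$. For $x>1$, it holds with any $C\geq1$.

\subsubsection{Under (L)}

Choose $0<\epsilon\leq1$ such that the bounds in (L) hold for $\|\mathbf{h}\|^2\leq\epsilon$. We apply the converse part of Theorem \ref{thm:sets} with thresholds $\epsilon x_j$. On the ball $\mathcal{A}_k$, condition (L) gives $f_k\geq c|\mathcal{A}_k|^{-(1-m_k)}$. Hence $\Pr(\mathbf{H}\in\mathcal{S})\geq c\,\Pi(\epsilon\mathbf{x})=c\,\epsilon^{d_1}\Pi(\mathbf{x})$, which implies (\ref{eq:lower}).

\section{Proof of Theorem \ref{thm:DMT}} \label{app:C}

Following \cite{Zheng}, we work with the exponents of the eigenvalues. For $r\geq0$, consider the minimum of $\sum_{p=1}^{Y}d_p(a_p-a_{p-1})$ subject to
\begin{align*}
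0=a_0\leq a_1\leq\cdots\leq a_{Y+1}=1,\qquad\sum_{j=1}^{Y}(1-a_j)\leq r.
\end{align*}
With $t_k=a_{k+1}-a_k$, this is the minimum of $\sum_{k=0}^{Y}t_kd_{k+1}$ over probability vectors with $\sum_kkt_k\leq r$. Since $d_p$ is decreasing, the minimum is $D(r)$, extended by zero for $r>Y$. This function is continuous.

Given $\mathbf{H}$, let $a_j$ be $-\log\mu_j/\log\gamma$ clipped to $[0,1]$. Then $1+\gamma\mu_j\geq\gamma^{1-a_j}$, so an outage implies $\sum_j(1-a_j)\leq r$. Round each $a_j$ down to a multiple $a_j'$ of $\delta$. The rounded values are still ordered, and they satisfy $\min(\mu_j,1)\leq\gamma^{-a_j'}$ and $\sum_j(1-a_j')\leq r+Y\delta$. The number of rounded vectors does not depend on $\gamma$. By (\ref{eq:upper}), the outage probability is at most $C_\delta\gamma^{\delta-D(r+Y\delta)}$.

Conversely, let $(a_j)$ attain $D(r')$ for some $0\leq r'<r$. If $\mu_j\leq\gamma^{-a_j}$ for all $j$, the determinant is at most $2^Y\gamma^{r'}$, which is below $\gamma^r$ for large $\gamma$. By (\ref{eq:lower}), this event has probability at least $c\gamma^{-D(r')}$. Letting $\delta\to0$ and $r'\to r$ proves the limit.

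Finally, let $m_k=m$ for all $k$. Then $d_{k+1}$ is the smaller of $(X-k)(Y-k)$ and $mX(Y-k)$. The latter values lie on the chord between $(0,mXY)$ and $(Y,0)$. Hence $D$ is the lower convex envelope of $(0,mXY)$ and the convex sequence of points $(k,(X-k)(Y-k))$, $1\leq k\leq Y$. The slope from $(0,mXY)$ to the $k^{th}$ of these points is
\begin{align*}
k+\frac{(1-m)XY}{k}-X-Y,
\end{align*}
which is smallest at $k^*$. This gives the stated form of $D$.

\end{document}
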